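# A Short Convergence Proof for Decentralized Momentum SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decentralized momentum SGD (DMSGD), introduced by Balu et al., and give a short proof of its nonconvex convergence theorem with the stated step size and constants. The proof adds three one-step inequalities, with weights that cancel their common cross term, and then telescopes. It needs no auxiliary SGD recursion, no matrix inverse and no expansion of the momentum into past gradients. It also gives a bound that holds without bounded gradients.

## 1. Introduction

In decentralized learning, agents train a common model by exchanging information with their neighbors in a graph. Balu et al. [1] combined this setting with Polyak's heavy-ball method [2]. Their algorithm, DMSGD, is a stochastic heavy-ball method on a penalized objective, and its momentum coefficient is a matrix. Their main result [1, Theorem 1] bounds the average squared gradient of that objective.

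Several techniques are available for nonconvex heavy-ball analysis. One line of work passes to an auxiliary sequence that moves like SGD [3] and then controls its distance from the true iterates [4, 5, 6, 7]. The proof in [1] is of this kind. A second line expands the momentum as a geometric sum of past gradients [8, 9]. Wang and Yurtsever [10] recently simplified the analysis of [5] for scalar momentum and Lipschitz gradients. The shortest argument we know is the energy argument of Kondo and Iiduka [11]. As they point out, its noise term does not decrease with the step size, so it does not give the theorem of [1].

**Table 1.** Comparison of proofs. Aux.: tracks an auxiliary sequence. Hist.: expands the momentum over past steps. Lip.: assumes or uses a Lipschitz gradient. Noise: the noise term scales with the step size.

| Analysis | Aux. | Hist. | Lip. | Noise | Momentum |
|---|---|---|---|---|---|
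| [4, 5] | Yes | Yes | Yes | Yes | Scalar |
| [6, 7] | Yes | No | Yes | Yes | Scalar |
| [8] | No | Yes | Yes | Yes | Scalar |
| [11] | No | No | Yes | No | Scalar |
| [1] | Yes | Yes | Yes | Yes | Matrix |
| **This paper** | **No** | **No** | **No** | **Yes** | **Matrix** |

**Our contributions.** We show that the energy argument yields the full theorem once one more inequality is added: the smoothness inequality applied *backward*, from the current iterate to the previous one. Only the one-sided quadratic bound that defines smoothness in [1] is used. The proof also avoids a gap in the original argument (Remark 2). The formula printed in [1] for the smoothness constant needs a correction, which Remark 1 explains.

The ingredients have precedents. The energy argument is classical [12], and we use the stochastic form found in [11]. Ghadimi et al. [3] exchange a gradient–momentum inner product for a difference of function values, using convexity and in the opposite direction. Gadat et al. [13] add that inner product to the energy, and our potential has a difference of function values in the same role.

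## 2. Problem Setup and Preliminaries

**Decentralized learning.** There are $N\ge2$ agents on a connected undirected graph. Agent $j$ holds a loss $f_j$, which absorbs any normalizing factor, and a parameter $x^j$. The mixing matrix $\Pi=(\pi_{jl})$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$. As in [1], we write each $x^j$ as a scalar. For vectors, $\Pi$ acts as $\Pi\otimes I$ and the proof is unchanged. Vector norms are Euclidean and matrix norms are spectral.

For a step size $\alpha>0$, the penalized objective [1, 14] is

$$
\mathcal F(\mathbf x)=F(\mathbf x)+\frac1{2\alpha}\mathbf x^T(I-\Pi)\mathbf x,
\qquad F(\mathbf x)=\sum_{j=1}^Nf_j(x^j).
$$

**Definition 1.** A differentiable function $f$ is *$L$-smooth* if, for all $x$ and $y$,

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
$$

**Assumption 1.** Each $f_j$ is $L_j$-smooth and coercive, that is, $f_j(x)\to\infty$ as $\|x\|\to\infty$.

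It follows that $F$ is bounded below and that $\mathcal F^*=\min\mathcal F$ is finite. Let $L'>0$ be any constant for which $\mathcal F$ is $L'$-smooth. One choice is $L_m+(1-\lambda_N)/\alpha$, where $L_m=\max_jL_j$.

The other two assumptions concern the iterates $\mathbf x_k$ and the stochastic gradient $\mathcal S$ of Section 3.

**Assumption 2.** $\mathbb E\|\nabla\mathcal F(\mathbf x_k)\|^2\le M^2$ for every $k$.

**Assumption 3.** Given the past, $\mathcal S(\mathbf x_k)$ has mean $\nabla\mathcal F(\mathbf x_k)$. Moreover, $\mathbb E\|\mathcal S(\mathbf x_k)-\nabla\mathcal F(\mathbf x_k)\|^2\le\sigma^2$.

**Remark 1.** These hypotheses relate to those of [1] as follows.

- In [1], $L'$ is introduced and used as a smoothness constant of $\mathcal F$, but its formula is printed with $\lambda_2$ in place of $\lambda_N$. We cover the printed value whenever it is a smoothness constant. Otherwise the claimed inequality can fail (Supplement A).
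- In [1], the gradient bound is stated without restriction to the iterates. Assumption 2 is weaker, and the unrestricted bound cannot hold (Supplement B).
- We take $\mathcal F^*$ to be the global minimum, as the supplement of [1] does. The original proof also needs this, since it uses $\mathcal F^*$ as a lower bound at a point that is not an iterate.

## 3. The DMSGD Algorithm

Fix $\beta\in[0,1)$ and $\omega\in[0,1]$, and put

$$
\tilde\Pi=\omega I+(1-\omega)\Pi,\qquad \Lambda=\omega+(1-\omega)\lambda_2 .
$$

Let $\mathbf g$ stack the agents' stochastic gradients, and let $\mathcal S(\mathbf x)=\mathbf g(\mathbf x)+\alpha^{-1}(I-\Pi)\mathbf x$. DMSGD starts from a fixed point $\mathbf x_0=\mathbf x_1$, which is $0$ in [1], and iterates

$$
\mathbf x_{k+1}=\mathbf x_k-\alpha\mathcal S(\mathbf x_k)+\beta\tilde\Pi(\mathbf x_k-\mathbf x_{k-1}).\tag{1}
$$

## 4. Convergence Analysis

Throughout this section we write

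$$
B=\beta\tilde\Pi,\qquad q=\beta\Lambda,\qquad r=1-q,\qquad \ell=\alpha L',\qquad \theta=2\ell/r .
$$

The step size condition $\alpha\le(1-\beta\Lambda)/(2L')$ says exactly that $\theta\le1$.

**Momentum matrix.** This condition already forces $B$ to be close to a scalar.

**Proposition 1.** *If Assumption 1 holds and $\theta\le1$, then $\|B-qI\|\le\ell$ and $\|B\|^2\le q$.*

*Proof.* Let $\mathbf v$ be a unit eigenvector of $\Pi$ for $\lambda_N$. As $t\to\infty$, smoothness at $0$ gives

$$
\inf F+\frac{1-\lambda_N}{2\alpha}t^2\le\mathcal F(t\mathbf v)\le\frac{L'}2t^2+O(t),
$$

so $1-\lambda_N\le\ell$. Hence all eigenvalues of $\tilde\Pi$, including $\Lambda$, lie in $[1-\ell,1]$. This gives the first claim. Next,

$$
2(1-\Lambda)\le2\ell\le1-\beta\Lambda\le(1-\beta)+(1-\Lambda).
$$

Thus $\beta\le\Lambda$, and $\|B\|^2=\beta^2\le q$. ∎

**Remark 2.** The proof in [1] uses $\|\tilde\Pi\|\le\Lambda$. This fails for $\omega<1$, because $\tilde\Pi\mathbf 1=\mathbf 1$. Proposition 1 lets us keep $\Lambda$ in the final bound nevertheless.

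**Nonconvex functions.** The function $\Phi=\alpha(\mathcal F-\mathcal F^*)$ is nonnegative and $\ell$-smooth. With $\mathbf u_k=\nabla\Phi(\mathbf x_k)$ and $\mathbf d_k=\mathbf x_k-\mathbf x_{k-1}$, Eq. (1) becomes

$$
\mathbf d_{k+1}=B\mathbf d_k-\mathbf u_k-\mathbf e_k,\tag{2}
$$

where $\mathbf e_k$ has mean zero given the past and $\mathbb E\|\mathbf e_k\|^2\le\alpha^2\sigma^2$. Set

$$
\Phi_k=\mathbb E\,\Phi(\mathbf x_k),\qquad D_k=\mathbb E\|\mathbf d_k\|^2,\qquad G_k=\mathbb E\|\mathbf u_k\|^2 .
$$

These are finite by induction on $k$, since $\Phi$ grows at most quadratically and $\|\nabla\Phi\|^2\le2\ell\Phi$. (For the latter, take $y=x-\nabla\Phi(x)/\ell$ in Definition 1.)

**Lemma 1.** *Suppose that Assumptions 1 and 3 hold and that $\theta\le1$. For $k\ge1$, the potential*

$$
V_k=(1+2\theta)\Phi_k-q\Phi_{k-1}+\big(\theta q+\tfrac\ell2\big)D_k
$$

*is nonnegative and satisfies*

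$$
V_{k+1}+\big(1+\tfrac34\theta\big)G_k\le V_k+\theta\alpha^2\sigma^2 .\tag{3}
$$

*Proof.* Let $b_k=\mathbb E\langle\mathbf u_k,B\mathbf d_k\rangle$. We claim that

$$
\Phi_{k+1}\le\Phi_k+b_k-G_k+\tfrac\ell2D_{k+1},\tag{4}
$$

$$
D_{k+1}\le qD_k-2b_k+G_k+\alpha^2\sigma^2,\tag{5}
$$

$$
b_k\le q(\Phi_k-\Phi_{k-1})+\tfrac\ell2D_k+\tfrac\theta4G_k.\tag{6}
$$

Eq. (4) is smoothness from $\mathbf x_k$ to $\mathbf x_{k+1}$. Eq. (5) follows by squaring (2) and using $\|B\|^2\le q$. For (6), add the two inequalities

$$
\begin{aligned}
q\langle\mathbf u_k,\mathbf d_k\rangle&\le q\big(\Phi(\mathbf x_k)-\Phi(\mathbf x_{k-1})\big)+\tfrac{q\ell}2\|\mathbf d_k\|^2,\\
\langle\mathbf u_k,(B-qI)\mathbf d_k\rangle&\le\ell\|\mathbf u_k\|\|\mathbf d_k\|\le\tfrac{r\ell}2\|\mathbf d_k\|^2+\tfrac{\ell}{2r}\|\mathbf u_k\|^2 .
\end{aligned}
$$

The first is smoothness from $\mathbf x_k$ back to $\mathbf x_{k-1}$. The second is Proposition 1 followed by the AM–GM inequality.

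Now add (4), (5) and (6) with weights $1+2\theta$, $\theta$ and $1$. The terms in $b_k$ cancel, leaving

$$
(1+2\theta)\Phi_{k+1}-q\Phi_k+\big(\theta-\tfrac\ell2-\theta\ell\big)D_{k+1}+\big(1+\tfrac34\theta\big)G_k\le V_k+\theta\alpha^2\sigma^2 .
$$

Since $\theta=\theta q+2\ell$ and $\theta\ell\le\ell$, the coefficient of $D_{k+1}$ is at least $\theta q+\ell/2$. This proves (3).

Finally, apply smoothness at $\mathbf x_k$ to both terms in the middle of the next display. The linear terms cancel, so

$$
q\Phi(\mathbf x_{k-1})\le q\Phi(\mathbf x_k-\mathbf d_k)+r\Phi\big(\mathbf x_k+\tfrac qr\mathbf d_k\big)\le\Phi(\mathbf x_k)+\tfrac{\theta q}4\|\mathbf d_k\|^2 .
$$

Taking expectations gives $V_k\ge0$. ∎

We can now prove the main theorem of [1]. Write $\Delta=\mathcal F(\mathbf x_1)-\mathcal F^*$.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–3, with $K\ge1$ and $\alpha=\min\{\frac{1-\beta\Lambda}{2L'},\sqrt{N/K}\}$, we have*

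$$
\begin{aligned}
\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal F(\mathbf x_k)\|^2\le{}&
\max\Big\{\frac{8\Delta L'}K,\ \frac{4(1-\beta\Lambda)\Delta}{\sqrt{NK}}\Big\}\\
&+\frac{4NL'^2(\beta\Lambda)^2(M^2+\sigma^2)}{K(1-\beta\Lambda)^4}
+\frac{2NL'\sigma^2}{(1-\beta\Lambda)\sqrt{NK}} .
\end{aligned}\tag{7}
$$

*Proof.* Let $A$ be the left side of (7). Sum (3) over $k=1,\dots,K$ and divide by $\alpha^2K$. Since $V_{K+1}\ge0$ and $V_1=(r+2\theta)\alpha\Delta$, we get

$$
\big(1+\tfrac34\theta\big)A\le\frac{(r+2\theta)\Delta}{\alpha K}+\theta\sigma^2 .\tag{8}
$$

The maximum in (7) equals $4r\Delta/(\alpha K)$, and $\alpha^2\le N/K$. It therefore suffices to show that

$$
A\le\frac{4r\Delta}{\alpha K}+\Big(\frac{\theta q}r\Big)^2M^2+\theta\sigma^2 .
$$

If $\theta q\ge r$, this follows from $A\le M^2$. Otherwise $\theta=\theta q+\theta r\le r(1+\theta)$. Then $r+2\theta\le r(3+2\theta)\le3r(1+\frac34\theta)$, and (8) gives $A\le3r\Delta/(\alpha K)+\theta\sigma^2$. ∎

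**Remark 3.** Eq. (8) does not use Assumption 2. Thus, for every $\alpha\le(1-\beta\Lambda)/(2L')$ and with no gradient bound,

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal F(\mathbf x_k)\|^2\le
\frac{(1-\beta\Lambda)\Delta}{\alpha K}+\frac{4L'\Delta}{(1-\beta\Lambda)K}+\frac{2\alpha L'\sigma^2}{1-\beta\Lambda}.
$$

The weights explain the small noise term. Cancelling $b_k$ between (4) and (5) alone is the energy argument, and it gives $G_k$ and $\alpha^2\sigma^2$ equal coefficients. Eq. (6) offers a second way to cancel $b_k$. The only noisy inequality, (5), can then enter with the small weight $\theta$.

**Remark 4.** Reading (7) as a rate in $K$ requires $L'$ to stay bounded as $\alpha\to0$. This holds, for example, when $\Pi=I-\alpha W$ for a fixed graph Laplacian $W$. For fixed $\Pi$ we have $\alpha L'\ge1-\lambda_N$, so the last term of (7) is at least $2(1-\lambda_N)\sigma^2/(1-\beta\Lambda)$ for every $K$. We therefore do not claim the linear speedup that [1] infers from the theorem.

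## 5. Conclusions and Future Work

The nonconvex convergence theorem for DMSGD follows from forward smoothness, backward smoothness and the square of the update. The network enters only through the two norm bounds of Proposition 1, so Lemma 1 holds for any momentum matrix that satisfies them. A natural next question is whether a similar potential handles time-varying step sizes and graphs, where the penalized objective changes between iterations.

## Supplementary Materials

The two observations below support Remark 1. The proof of Theorem 1 does not use them.

### A. The constant $L'$ must be a smoothness constant

Take $N=4$, $\beta=\sigma=0$, $K>8$ and $\alpha=\sqrt{N/K}$. Let

$$
\Pi=\frac18\begin{pmatrix}1&6&0&1\\6&1&1&0\\0&1&1&6\\1&0&6&1\end{pmatrix},\qquad
\mathbf v=(1,-1,1,-1)^T,\qquad
F(\mathbf x)=\frac{\|\mathbf x-\mathbf v\|^2}{8\alpha}.
$$

The eigenvalues of $\Pi$ are $1,\frac34,-\frac12,-\frac34$, and $\Pi\mathbf v=-\frac34\mathbf v$. The printed value $L_m+(1-\lambda_2)/\alpha$ equals $1/(2\alpha)$. With this value as $L'$, the step size rule of Theorem 1 holds.

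The update maps $t\mathbf v$ to $(\frac14-t)\mathbf v$. Starting from $0$, the iterates therefore alternate between $0$ and $\mathbf v/4$, and $\|\nabla\mathcal F(\mathbf x_k)\|^2=1/(4\alpha^2)$ for every $k$. Assumptions 1–3 all hold. However, $\Delta\le\mathcal F(0)=1/(2\alpha)$, so the right side of (7) is at most $2/(\alpha^2K)$. This is less than $1/(4\alpha^2)$, so (7) fails.

### B. The gradient of $\mathcal F$ is never globally bounded

Since $\lambda_2<1$, there are $j\ne l$ with $\pi_{jl}>0$. The $j$th coordinate of $\nabla\mathcal F(\mathbf x)$ is

$$
f_j'(x^j)+\frac1\alpha\Big(x^j-\sum_i\pi_{ji}x^i\Big).
$$

It is unbounded as $x^l\to\infty$ with the other coordinates fixed. This is why Assumption 2 is imposed only along the iterates.
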